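\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Stop}{\mathsf{Stop}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\inst}{\operatorname{inst}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\mm}{\operatorname{mm}}
\newcommand{\pad}{\operatorname{pad}}

\title{Earn together: Approximating values and pure equilibria\\ in automata-defined population games}
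\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study repeated games played by a population that does not know its own size. A finite automaton computes the stage payoffs from the word of actions, and a regular set of words stops the game for everybody. Bertrand, Bouyer, Lapointe and Mascle solved the case of a common reachability objective. We treat individual mean payoffs. We show that the value, that is, the supremum of what a pure strategy can guarantee to all players for all sizes at once, is computable to any precision. For games that never stop and in which deviations are public, we characterize the payoffs of the pure Nash equilibria that are valid for all sizes. We also compute, to any precision, the infimum of the $\varepsilon$ for which such a game has a pure $\varepsilon$-equilibrium. The exact versions of both problems are undecidable. When the payoff is common to all players, approximating the value is PSPACE-complete. The main tool is an approximate analogue, for random infinite words, of B\"uchi's reduction to ultimately periodic words.
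\end{abstract}

\section{Introduction}

\paragraph{Repeated games.}
When a finite game is repeated forever and the players care about their average payoff, two questions come first. What can the players obtain by cooperating? Which of these outcomes resist selfish deviations? For a fixed number of players the answers are classical. The feasible payoffs are the convex combinations of stage payoffs. By the folk theorem, the equilibrium payoffs are the feasible ones that give each player at least her minmax~\cite{AS94}. H\"orner, Lovo and Tomala~\cite{HL09,HLT11} extended this theory to games that depend on an unknown parameter with finitely many values, where one strategy profile must be an equilibrium for each value. Algorithms for equilibria on graphs have likewise been developed for a known number of players~\cite{UW11,BBMU15}.

\paragraph{Populations of unknown size.}
Parameterized verification asks for one solution that works for every number of agents. Its game models include population control~\cite{BDGGG19} and concurrent parameterized games~\cite{BBM19,BBM20,BBS26}. Bertrand, Bouyer, Lapointe and Mascle~\cite{BBLM25} brought this point of view to repeated games. In their model a joint move is an infinite word, and an automaton reads its prefix of length $N$ to find the payoff of a population of size $N$. They start from stage games with payoffs in $[-1,1]$, some of which are absorbing. They then specialize to a common reachability objective, and prove that the existence of a winning strategy is PSPACE-complete.

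Mean payoffs, individual payoffs and equilibria are outside the scope of that result. To our knowledge, no algorithm was known for either of the two classical questions in this model. Individual payoffs raise a new difficulty. There is now one constraint for each player $i$ and each size $N\ge i$, so the constraints relate positions that are arbitrarily far apart. As a result, strategies with finitely many distinct moves can be far from optimal (Example~\ref{ex:differ}). One cannot simply search for a tuple of moves with a B\"uchi automaton.

\paragraph{Contributions.}
We answer both questions up to an arbitrarily small error. Strategies are pure, as in~\cite{BBLM25}, and the precise definitions are in Section~\ref{sec:setting}. The \emph{value} $\val(\G)$ is the supremum of the payoffs that a single strategy guarantees to every player for every size. Averages are evaluated by their lower limit, and absorption stops the game for all players together.

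\begin{theorem}\label{th:value}
Given an automata-defined population game $\G$ and a rational $\delta>0$, one can compute $\val(\G)$ up to an error $\delta$. For games with a common payoff, polynomial space suffices even if $\delta$ is written in binary, and the problem is PSPACE-hard for $\delta=1/3$.
\end{theorem}

The upper bound in Theorem~\ref{th:value} contains that of~\cite{BBLM25}, and the lower bound is inherited from there. The theorem also allows payoffs attached to tuples of players.

For equilibria we consider games without absorption in which deviations are public. The \emph{instability} $\inst(\G,\theta)$ is the infimum of the $\varepsilon\ge0$ such that some pure profile is an $\varepsilon$-equilibrium for all sizes and pays everybody at least $\theta-\varepsilon$. For $\theta=-1$ the constraint on payoffs is void. We characterize the $\varepsilon$-equilibrium payoffs by a folk theorem (Theorem~\ref{th:folk}). It involves infinitely many inequalities on a probability measure over infinite words, and we make it effective.

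\begin{theorem}\label{th:eq}
Given an automata-defined population game $\G$ with individual payoffs and without absorption, and rationals $\theta\in[-1,1]$ and $\delta>0$, one can compute $\inst(\G,\theta)$ up to an error $\delta$.
\end{theorem}

The error cannot be removed from either theorem.

\begin{theorem}\label{th:undec}
For automata-defined population games with individual payoffs and without absorption, it is undecidable whether $\val(\G)\ge0$. It is also undecidable whether some pure profile is an equilibrium for all sizes.
\end{theorem}

Both general algorithms rest on a result that does not mention games (Theorem~\ref{th:lasso}). Consider constraints of the form ``for every tuple of marked positions, the expected output of this automaton is at least $\theta$''. If some random infinite word satisfies finitely many such constraints, then a very simple random word satisfies them up to $\delta$. It is a finite mixture of \emph{random lassos}, each made of a fixed stem followed by independent and identically distributed blocks. Moreover, the mixture belongs to a finite list that can be computed in advance.

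\paragraph{Origin of the techniques.}
Absorption is handled with the frontiers of~\cite{BBLM25}. The proof of the lasso theorem combines three known ideas: B\"uchi's use of Ramsey's theorem~\cite{Buc62}, the extraction of an exchangeable limit from an arbitrary random sequence (see~\cite{Ald77}), and the shifting technique of approximation algorithms~\cite{HM85}. The folk theorem adapts the condition of~\cite{HL09,HLT11} to infinitely many players and parameters. Its punishments are Blackwell's approachability strategies~\cite{Bla56,Leh03}. What is new there is the algorithm. Constraints on one position at a time are close to distributional safety for Markov decision processes, for which a sound and relatively complete method is given in~\cite{ACMZ23}. A similar contrast between an undecidable exact problem and a decidable approximate one is known for distance automata~\cite{CD13}.

\section{Population games with individual payoffs}\label{sec:setting}

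\subsection{Notations}

For a finite or infinite word $w$, we write $w[n]$ for its $n$-th letter and $w[{:}n]$ for its prefix of length $n$. For $0\le m\le n$ we let $w(m,n]=w[m+1]\cdots w[n]$. The word $w[i\leftarrow c]$ is obtained by replacing the $i$-th letter by $c$. The \emph{reduction} of a sequence over a finite set keeps only the first occurrence of each element. Automata are deterministic and complete.

A \emph{random word} is a random variable with values in $\Sigma^\omega$. Only its law matters. Since $\Sigma^\omega$ is compact, every sequence of laws has a weakly convergent subsequence. Along it, the expectation of every function of a finite prefix converges.

\subsection{Description of the setting}

\begin{definition}
An \emph{automata-defined population game} $\G$ consists of a finite set $\Sigma$ of actions, integers $k\ge0$ and $J\ge1$, an automaton for a language $\Stop\subseteq\Sigma^+$, and an automaton $\U$ over $\Sigma\times\{0,1\}^k$ whose states carry rational vectors in $[-1,1]^J$.
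\end{definition}

Let $w\in\Sigma^N$ and $\bar\imath\in\{1,\dots,N\}^k$. We write $u_j(w,\bar\imath)$ for the $j$-th output of $\U$ after reading $w$ with the positions $\bar\imath$ marked on the $k$ extra tracks. The game has a \emph{common payoff} if $k=0$. It has \emph{individual payoffs} if $k=J=1$. It is \emph{without absorption} if $\Stop=\emptyset$.

A \emph{move} is a word $\mu\in\Sigma^\omega$, where $\mu[i]$ is the action of player $i$. A \emph{stake} is a triple $\kappa=(N,\bar\imath,j)$ as above with $N\ge1$. We call $N$ its \emph{size} and let $u_\kappa(\mu)=u_j(\mu[{:}N],\bar\imath)$. With individual payoffs we write $u_{i,N}(\mu)$ for the payoff of player $i$ in a population of size $N$.

\paragraph{The value.}
A \emph{strategy} is a sequence of moves $\sigma=(\mu_t)_{t\ge1}$. It \emph{stops} size $N$ at the first round $T$ with $\mu_T[{:}N]\in\Stop$, if there is one. The payoff of a stake $\kappa$ of size $N$ is then $u_\kappa(\mu_T)$. If $\sigma$ never stops size $N$, the payoff is
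\[
\liminf_{T\to\infty}\ \frac1T\sum_{t=1}^T u_\kappa(\mu_t).
\]
The strategy \emph{guarantees} $\theta$ if every stake has payoff at least $\theta$. The \emph{value} $\val(\G)$ is the supremum of the numbers that can be guaranteed.

The general definition in~\cite{BBLM25} uses the upper limit, which makes no difference for reachability. For mean payoffs the upper limit lets the population serve the stakes one at a time, in ever longer phases. That variant is easier, and Remark~\ref{rem:limsup} solves it exactly.

\paragraph{Equilibria.}
Let $\G$ have individual payoffs and no absorption. A \emph{profile} is a map $P\colon(\Sigma^\omega)^*\to\Sigma^\omega$ that prescribes a move after each history. Deviations are public: after each round, the players learn who departed from the prescribed move and how. They observe nothing else, and absent players count as obedient. Thus a play without deviations reveals nothing about $N$.

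The \emph{outcome} of $P$ is the sequence $\mu_t=P(\mu_1,\dots,\mu_{t-1})$. A \emph{deviation of player $i$} is any sequence of the form $\mu'_t=P(\mu'_1,\dots,\mu'_{t-1})[i\leftarrow c_t]$ with $c_1,c_2,\ldots\in\Sigma$.

\begin{definition}
Let $\varepsilon\ge0$. A profile is an \emph{$\varepsilon$-equilibrium with payoff} $v=(v_{i,N})_{1\le i\le N}$ if, for all $i\le N$, the averages of $u_{i,N}$ converge to $v_{i,N}$ along the outcome, and have upper limit at most $v_{i,N}+\varepsilon$ along every deviation of player $i$. An \emph{equilibrium} is a $0$-equilibrium.
\end{definition}

So a player could not gain more than $\varepsilon$ even if she were told $N$. The \emph{instability} $\inst(\G,\theta)$ is the infimum of the $\varepsilon\ge0$ for which there is an $\varepsilon$-equilibrium with $v_{i,N}\ge\theta-\varepsilon$ for all $i\le N$.

\paragraph{Problem definition.} We solve the following two problems.

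\medskip\noindent\fbox{\begin{minipage}{.97\linewidth}
\underline{\textsc{EarnTogether}}\\
\textbf{Input}: A game $\G$ and a rational $\delta>0$.\\
\textbf{Output}: A rational within $\delta$ of $\val(\G)$.

\medskip
\underline{\textsc{StayTogether}}\\
\textbf{Input}: A game $\G$ with individual payoffs and without absorption, and rationals $\theta\in[-1,1]$ and $\delta>0$.\\
\textbf{Output}: A rational within $\delta$ of $\inst(\G,\theta)$.
\end{minipage}}

\section{Playing for individual payoffs}

\subsection{Examples}

\begin{example}\label{ex:differ}
Let $\Sigma=\{-1,1\}$ and $\Stop=\emptyset$. Every player wants to differ from the last one: $u_{i,N}(\mu)=-\mu[i]\mu[N]$ for $i<N$, and $u_{N,N}=1$. If player $i$ acts at round $t$ according to the $i$-th binary digit of $t$, then all averages with $i<N$ tend to $0$. This is optimal. Indeed, $(\mu[1]+\dots+\mu[n])^2\ge0$ gives $\sum_{i<N\le n}u_{i,N}(\mu)\le n/2$, so some stake of size at most $n$ receives at most $1/(n-1)$. Hence the value is $0$.

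In contrast, under a strategy with finitely many distinct moves, two players always act alike. Such a strategy guarantees only $-1$.
\end{example}

\begin{example}
Player $1$ receives $1$ if her action names the parity of $N$, and $-1$ otherwise. The others receive $0$. For each known size there is an equilibrium. However, $v_{1,1}+v_{1,2}=0$ for every payoff $v$, while player $1$ can obtain $1$ in either size by deviating. Hence no profile is an $\varepsilon$-equilibrium with $\varepsilon<1$.
\end{example}

\subsection{Relationship with reachability population games}\label{sec:reach}

An instance of the problem \textsc{ReachTogether} of~\cite{BBLM25} is a possibly partial automaton with good, neutral and bad transitions. To make it complete, delete the states with no infinite continuation, and let each missing letter duplicate a remaining transition. (If the initial state is deleted, the instance is negative.) Give a word the common payoff $1$, $0$ or $-1$ according to its last transition, and put it in $\Stop$ unless that transition is neutral. The value of the resulting game is $1$ for positive instances and at most $0$ for negative ones. Since \textsc{ReachTogether} is PSPACE-hard~\cite{BBLM25}, this proves the lower bound in Theorem~\ref{th:value}.

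\section{Computing what populations can guarantee}

We first replace strategies by random moves. We then replace random moves by mixtures of lassos, of which only finitely many have to be examined.

\subsection{Random moves: another view on strategies}\label{sec:moves}

Fix a game $\G$ and a rational threshold $\theta\in[-1,1]$. A finite word $w$ is \emph{neutral} if $w\notin\Stop$. It is \emph{good} if $w\in\Stop$ and $u_j(w,\bar\imath)\ge\theta$ for all $\bar\imath$ and $j$. Otherwise it is \emph{bad}. These three languages are effectively regular. Let $\A$ be an automaton, with states $Q$ and initial state $q_0$, whose state determines the class of the word read. We use the same three names for states.

A \emph{slice} is a finite non-empty sequence of paths of $\A$, its \emph{rows}, with a common length $n\in\{1,2,\dots\}\cup\{\omega\}$. We call it finite or infinite according to $n$. Its \emph{columns} are sequences of states, numbered from $0$. Its \emph{entry} is the reduction of column $0$. If it is finite, its \emph{exit} is the reduction of column $n$. A slice is \emph{safe} if, in each column other than column $0$, the first non-neutral state is good whenever there is one. Safety depends only on the reductions of the columns.

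A \emph{list} is a sequence of distinct states. It is \emph{live} if it is the entry of an infinite safe slice. We write $O\to O'$ if some safe slice of length one has entry $O$ and exit $O'$.

\begin{definition}
For $N\ge1$, let $Z_N$ be the set of states that occur in column $N$ of some infinite safe slice with entry $(q_0)$. The size $N$ is \emph{open} if all states of $Z_N$ are neutral. A finite or infinite word is \emph{playable} if each of its prefixes of length $N\ge1$ leads from $q_0$ to a state of $Z_N$.
\end{definition}

The next lemma is proved in Appendix~\ref{app:live}, using frontiers.

\begin{lemma}\label{lem:live}
Liveness of a list is decidable in space polynomial in $\A$. A state $q$ belongs to $Z_N$ if and only if there are lists $(q_0)=O_0\to\dots\to O_N$ such that $O_N$ is live and contains $q$. Hence $(Z_N)_{N\ge1}$ is effectively ultimately periodic.
\end{lemma}

\begin{proposition}[Strategies and random moves]\label{prop:moves}\leavevmode
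\begin{enumerate}
\item If some strategy guarantees $\theta$, then there is an almost surely playable random word $W$ such that $\EE\,u_\kappa(W)\ge\theta$ for all stakes $\kappa$ of open size.
\item If an almost surely playable random word $W$ satisfies $\EE\,u_\kappa(W)\ge\theta'$ for all stakes $\kappa$ of open size, then some strategy guarantees $\min(\theta,\theta')$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $\sigma$ guarantee $\theta$. The runs of its first $T$ moves form an infinite safe slice. So all its moves are playable, and it stops no open size. Let the law of $W$ be a weak limit point of the empirical distributions of the first $T$ moves. Almost surely, the run of $W$ visits at each position only a state that some move of $\sigma$ visits there. If $\sigma$ never stops the size of $\kappa$, then $\EE\,u_\kappa(W)$ is a limit point of the averages of $u_\kappa$, so it is at least $\theta$.

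2. For each $N$ and $q\in Z_N$, choose an infinite safe slice with entry $(q_0)$ that has $q$ in column $N$. Playing these slices one after another gives a strategy $\sigma^*=(\mu_t)$ whose column $N$ contains exactly the states of $Z_N$. The first non-neutral state of a column is also the first one within its own slice, so it is good. Let $t(n)\ge1$ be such that the first $t(n)$ moves of $\sigma^*$ already show all states of $Z_N$ in column $N$, for every $N\le n$. We take $t(0)=1$.

There are countably many stakes. By the strong law of large numbers, there are playable moves $w_1,w_2,\dots$ along which the averages of every $u_\kappa$ converge to $\EE\,u_\kappa(W)$.

The new strategy plays $\mu_t$ at round $t^2$. At any other round $s$, let $n(s)$ be the largest $n\le s$ with $t(n)^2<s$. Choose $t\le t(n(s))$ such that $\mu_t$ and $w_s$ reach the same state after $n(s)$ letters. Play $w_s[{:}n(s)]$ followed by the rest of $\mu_t$.

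In every column, this move shows a state that has already appeared there. So the first non-neutral state of each column is the same as in $\sigma^*$. Every size that is not open is therefore stopped by a good word, and open sizes are never stopped. Since $n(s)\to\infty$ and the squares have density zero, the averages of each $u_\kappa$ converge to $\EE\,u_\kappa(W)$.
\end{proof}

\begin{remark}\label{rem:limsup}
With upper limits, $\theta$ can be guaranteed if and only if a playable move exists and every stake $\kappa$ of open size has a playable move $\mu$ with $u_\kappa(\mu)\ge\theta$. Necessity holds because $u_\kappa$ takes finitely many values. For sufficiency, let $(w_s)$ in the proof above return to each of these moves in ever longer phases. By Lemma~\ref{lem:live}, the condition is a monadic second-order sentence over $(\NN,<)$, so it is decidable~\cite{Buc62}. It depends only on which outputs of $\U$ are at least $\theta$. The value for upper limits is thus one of these outputs, and can be computed exactly.
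\end{remark}

\subsection{Random lassos as summaries of random words}\label{sec:lassos}

In this subsection we fix a morphism $h\colon\Sigma^*\to M$ to a finite monoid, and an integer $d\ge1$. For a tuple of positions $\bar n=(n_1,\dots,n_d)$ with $0\le n_1\le\dots\le n_d$, the \emph{type} of $\bar n$ in $w\in\Sigma^\omega$ is
\[
\tp(w,\bar n)=\bigl(h(w(0,n_1]),\ h(w(n_1,n_2]),\ \dots,\ h(w(n_{d-1},n_d])\bigr)\in M^d .
\]
The \emph{gaps} of $\bar n$ are the lengths of these $d$ factors. A \emph{test} is a map $\chi\colon M^d\to[-1,1]$. For a random word $W$, let
\[
\score_\chi(W)=\inf_{\bar n}\ \EE\,\chi(\tp(W,\bar n)).
\]

\begin{definition}
A \emph{random lasso} of period $\ell$ is a random word $w_0Y_1Y_2\cdots$ such that:
\begin{itemize}
\item the \emph{stem} $w_0$ is a fixed word of length at most $\ell$;
\item the \emph{blocks} $Y_1,Y_2,\ldots\in\Sigma^\ell$ are independent and identically distributed;
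\item for some idempotent $e\in M$ with $h(w_0)e=h(w_0)$, almost surely $h(Y_1)=e$.
\end{itemize}
A \emph{rational mixture} is a finite mixture of random lassos of the same period, in which the weights and the block probabilities are rational.
\end{definition}

Call a finite word \emph{$W$-consistent} if, with positive probability, some prefix of $W$ has the same image under $h$.

\begin{theorem}[Random lassos]\label{th:lasso}
Given $h$, $d$ and a rational $\delta>0$, one can compute a finite set $\LL$ of rational mixtures with the following property. For every random word $W$, there is $W'\in\LL$ with $W$-consistent stems such that
\[
\score_\chi(W')\ \ge\ \score_\chi(W)-\delta\qquad\text{for all tests }\chi .
\]
\end{theorem}

The idea is to keep only some windows of $W$, very far apart. Each deleted factor is replaced by a short patch with the same image under $h$. In the limit the windows become exchangeable. Positions inside a patch are out of control, so we place the patches at a random offset.

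\paragraph{Windows and patches.}
The subsets of $M$ form a finite monoid, so one can compute $L\ge1$ such that $E=h(\Sigma^L)$ satisfies $EE=E$. Then
\begin{equation}\label{eq:E}
h(\Sigma^{nL})=E\qquad\text{for all }n\ge1 .
\end{equation}
For $m\in E$, fix a word $\pad(m)\in\Sigma^L$ with image $m$.

Let $r\ge2$ and $\ell=2rL$. For an \emph{offset} $\tau\in\{0,\dots,r-1\}$, the \emph{windows} are the intervals $[s_a,t_a]$, $a\ge0$, where
\[
s_0=0,\qquad t_a=2\tau L+a\ell,\qquad s_{a+1}=t_a+2L .
\]
The intervals $[t_a,s_{a+1}]$ are the \emph{patches}. A position is \emph{visible} if it lies in a window, and \emph{hidden} otherwise. Each position is hidden for at most one offset. A \emph{stretching} is a map on visible positions that translates window $n$ onto window $a_n$, for some sequence $0=a_0<a_1<\cdots$.

We use Ramsey's theorem for colourings of $n$-element sets~\cite{Ram30}, and the following form of de Finetti's theorem.

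\begin{theorem}[Ryll-Nardzewski~\cite{RN57}, see {\cite[Theorem 1.1]{Kal05}}]\label{th:RN}
Let $\zeta_1,\zeta_2,\dots$ be random variables with values in a finite set. Suppose that, for each $n$, the law of $(\zeta_{a_1},\dots,\zeta_{a_n})$ is the same for all $a_1<\dots<a_n$. Then the law of $(\zeta_a)_{a\ge1}$ is a mixture of laws of independent and identically distributed sequences.
\end{theorem}

\begin{lemma}[Patching]\label{lem:patch}
Let $W$ be a random word and $\tau$ an offset. There are stretchings $\rho_1,\rho_2,\dots$ and a possibly infinite mixture $W_\tau$ of random lassos, with period $\ell$ and $W$-consistent stems, such that for every tuple $\bar n$ of visible positions,
\[
\tp(W,\rho_j(\bar n))\ \longrightarrow\ \tp(W_\tau,\bar n)\quad\text{in law, as }j\to\infty .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a finite description of each window.}
Let $w\in\Sigma^\omega$. By Ramsey's theorem, there are an idempotent $e$ and multiples $m_0<m_1<\cdots$ of $L$ with $h(w(m_j,m_{j+1}])=e$ for all $j$. For given $m$ and $e$, the set of words for which such a sequence can start at $m$ is $\omega$-regular, hence Borel. Choosing the least possible $(m_0,e)$, then the least possible $m_1$, and so on, makes all these data measurable functions of $w$.

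Let $D_a=w(s_a,t_a]$. Let $\beta_a$ be the value of $h(w(t_a,m_j])$ for all large $j$; it is well defined because $e$ is idempotent. For $a\ge1$, let $\alpha_a=h(w(m_0,s_a])$ if $m_0<s_a$, and $\alpha_a=e$ otherwise. By~\eqref{eq:E}, all $\alpha_a$ and $\beta_a$ are in $E$. We have $\beta_0e=\beta_0$, and $h(D_0)\beta_0$ is the image of a prefix of $w$. Moreover,
\begin{align}
\alpha_b\,h(D_b)\,\beta_b&=e &&\text{for all large }b,\label{eq:block}\\
h(w(t_a,s_b])&=\beta_a\,\alpha_b &&\text{for each $a\ge0$ and all large }b.\label{eq:gap}
\end{align}
Equation~\eqref{eq:block} holds once $m_0<s_b$, since its left side is then $h(w(m_0,m_j])$ for large $j$. For~\eqref{eq:gap}, take $j$ with $m_j>t_a$ and $\beta_a=h(w(t_a,m_j])$. If $s_b\ge m_{j+1}$, then $h(w(m_j,s_b])=e\,h(w(m_{j+1},s_b])=\alpha_b$.

Applying these definitions to $W$ gives random variables with values in fixed finite sets:
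\[
\xi_0=(e,D_0,\beta_0),\qquad \xi_a=(\alpha_a,D_a,\beta_a)\quad(a\ge1).
\]

\emph{Step 2: an exchangeable limit.}
Choose $0=b_0<b_1<\cdots$ inductively so that, for each $n\ge1$, the following holds with probability at least $1-2^{-n}$: equations~\eqref{eq:block} and~\eqref{eq:gap} are true for $b=b_n$ and all $a\in\{b_0,\dots,b_{n-1}\}$.

We now thin out $\{b_1,b_2,\dots\}$. Given $n$ and $p$, partition the simplex of possible laws of $(\xi_0,\xi_{a_1},\dots,\xi_{a_n})$ into finitely many sets of diameter at most $1/p$. Colour $\{a_1<\dots<a_n\}$ by the set containing this law. Apply Ramsey's theorem successively for all pairs $(n,p)$, and take a diagonal subsequence $c_1<c_2<\cdots$. For each $n$, the law of $(\xi_0,\xi_{a_1},\dots,\xi_{a_n})$ now converges when $a_1<\dots<a_n$ tend to infinity within this subsequence.

Deleting any coordinate other than the first from the $n$-th limit gives the $(n-1)$-th limit. So the limits define a random sequence $\zeta_0,\zeta_1,\dots$ in which $(\zeta_0,\zeta_{a_1},\dots,\zeta_{a_n})$ has the same law for all $1\le a_1<\dots<a_n$. By Theorem~\ref{th:RN}, conditionally on $\zeta_0$, the sequence $(\zeta_a)_{a\ge1}$ is a mixture of independent and identically distributed sequences. Also, $\zeta_0$ has the law of $\xi_0$, and the components of $\zeta_0$ and $\zeta_b$ satisfy~\eqref{eq:block} almost surely for every $b\ge1$.

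\emph{Step 3: assembling the word.}
Reading all components from $\zeta$, define
\[
W_\tau=\underbrace{D_0\pad(\beta_0)}_{\text{stem}}\ \underbrace{\pad(\alpha_1)D_1\pad(\beta_1)}_{Y_1}\ \underbrace{\pad(\alpha_2)D_2\pad(\beta_2)}_{Y_2}\ \cdots
\]
Each block has length $\ell$, and has image $e$ by~\eqref{eq:block}. The stem is shorter than $\ell$, it is $W$-consistent, and its image is unchanged by right multiplication by $e$. So $W_\tau$ is a mixture of random lassos as required. In $W_\tau$ the word $D_a$ fills window $a$, and the following patch has image $\beta_a\alpha_{a+1}$.

Let $\rho_j$ be the stretching that sends window $n\ge1$ to window $c_{j+n}$. Suppose that $\bar n$ lies in the windows $0,\dots,n$. Its type is determined by the contents of these windows and by the images of the factors between them. Thus $\tp(W_\tau,\bar n)=\Psi(\zeta_0,\dots,\zeta_n)$ for a fixed function $\Psi$. With the same function,
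\[
\tp(W,\rho_j(\bar n))=\Psi(\xi_0,\xi_{c_{j+1}},\dots,\xi_{c_{j+n}})
\]
whenever~\eqref{eq:gap} holds for the consecutive pairs in $0,c_{j+1},\dots,c_{j+n}$. The probability of this event tends to $1$, and the arguments of $\Psi$ converge in law to $(\zeta_0,\dots,\zeta_n)$.
\end{proof}

It remains to round the probabilities. This can be done uniformly in $\bar n$, because all blocks of a lasso have the same idempotent image. The proof is in Appendix~\ref{app:net}.

\begin{lemma}[Rounding]\label{lem:net}
Given $h$, $d$, $\ell$ and a rational $\eta>0$, one can compute a finite set $\LL$ of rational mixtures of period $\ell$ with the following properties.
\begin{enumerate}
\item For every mixture $W^\circ$ of random lassos of period $\ell$, some $W'\in\LL$ uses only stems of $W^\circ$ and satisfies $|\EE\,\chi(\tp(W',\bar n))-\EE\,\chi(\tp(W^\circ,\bar n))|\le\eta$ for all $\chi$ and $\bar n$.
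\item For $W'\in\LL$, the law of $\tp(W',\bar n)$ is rational and computable. It does not change when a gap of $\bar n$ larger than $4\ell$ is reduced by $\ell$. In particular, $\score_\chi(W')$ is computable exactly for rational $\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lasso}]
Take $r\ge\max(2,4d/\delta)$. Define the \emph{patched word} $W^\circ$ by drawing $\tau$ uniformly and then drawing $W_\tau$. A given tuple $\bar n$ is visible for at least $r-d$ offsets. For these, Lemma~\ref{lem:patch} gives
\[
\EE\,\chi(\tp(W_\tau,\bar n))=\lim_j\EE\,\chi(\tp(W,\rho_j(\bar n)))\ge\score_\chi(W).
\]
For the other offsets the expectation is at least $\score_\chi(W)-2$. Therefore
\begin{equation}\label{eq:loss}
\score_\chi(W^\circ)\ge\score_\chi(W)-2d/r .
\end{equation}
Apply Lemma~\ref{lem:net} with $\eta=\delta/2$.
\end{proof}

\subsection{Using lassos to solve \textsc{EarnTogether}}\label{sec:algo}

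We may assume that $1/\delta$ is an integer. It suffices to give a terminating procedure that, on a threshold $\theta$,
\begin{equation}\label{eq:spec}
\text{accepts if some strategy guarantees $\theta$, and rejects if $\val(\G)<\theta-\delta$.}
\end{equation}
Indeed, run it on $\theta=-1,-1+\delta,\dots,1$. It accepts $-1$, and the largest accepted threshold is within $\delta$ of the value.

Given $\theta$, build $\A$ and $(Z_N)$ as in Section~\ref{sec:moves}. By Lemma~\ref{lem:live}, the playable finite words form a regular language, and so do the words of open length. Compute a morphism $h$ to a finite monoid that recognizes both languages, and such that $h(w)$ also determines:
\begin{itemize}
\item whether $w$ is empty, and otherwise its last letter;
\item the transformation of the states of $\U$ induced by $w$ without its last letter, read unmarked.
\end{itemize}

Let $d=k+1$. For a tuple $\bar n=(n_1,\dots,n_k,N)$ of positive positions, $\tp(\mu,\bar n)$ determines whether $N$ is open. It also determines the output of $\U$ on $\mu[{:}N]$ when $n_1,\dots,n_k$ are marked, in any given order. So for each $j\le J$ and each permutation of the $k$ marks, there is a test that returns the payoff of the corresponding stake if all positions are positive and $N$ is open, and returns $1$ otherwise. For $\theta'\le1$, a random word has score at least $\theta'$ in these finitely many tests if and only if every stake of open size has expected payoff at least $\theta'$.

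Compute the set $\LL$ of Theorem~\ref{th:lasso}. Accept if some $W'\in\LL$ has playable stems and has score at least $\theta-\delta$ in all these tests. This is decidable by Lemma~\ref{lem:net}.

Suppose that some strategy guarantees $\theta$. Apply Theorem~\ref{th:lasso} to the word $W$ of Proposition~\ref{prop:moves}(1). All $W$-consistent stems are playable, so the procedure accepts.

Conversely, suppose that it accepts $W'$. In each lasso of $W'$, almost surely every prefix $w_0Y_1\cdots Y_a$ has the same image as $w_0$, and so is playable. Hence $W'$ is almost surely playable. By Proposition~\ref{prop:moves}(2), some strategy guarantees $\theta-\delta$. This establishes~\eqref{eq:spec}, and the first assertion of Theorem~\ref{th:value}.

\section{Computing how stable populations can be}

In this section $\G$ has individual payoffs and no absorption.

\subsection{A folk theorem for populations}

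An array $v=(v_{i,N})$ is \emph{feasible} if there is a random word $W$ with $v_{i,N}=\EE\,u_{i,N}(W)$ for all $i\le N$. A \emph{prior} of player $i$ is a finitely supported probability distribution on $\{N:N\ge i\}$. For any summable non-negative family $\pi=(\pi_N)_{N\ge i}$, define the pure minmax
\[
\mm_i(\pi)=\min_{\mu\in\Sigma^\omega}\ \max_{c\in\Sigma}\ \sum_N\pi_N\,u_{i,N}(\mu[i\leftarrow c]).
\]
The minimum exists by compactness. The function $\mm_i$ is positively homogeneous and $1$-Lipschitz for the $\ell_1$ norm. The \emph{deficit} of $v$ is
\[
\Delta(v)=\sup_{i}\ \sup_{\pi\text{ prior of }i}\Bigl(\mm_i(\pi)-\sum_N\pi_Nv_{i,N}\Bigr).
\]

\begin{theorem}[Folk theorem]\label{th:folk}
Let $\varepsilon\ge0$. An array $v$ is the payoff of an $\varepsilon$-equilibrium if and only if it is feasible and $\Delta(v)\le\varepsilon$. The profile can then be chosen to remain an $\varepsilon$-equilibrium with payoff $v$ after every history.
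\end{theorem}

\begin{proof}
Consider an $\varepsilon$-equilibrium with payoff $v$. A weak limit point of the empirical distributions of its outcome shows that $v$ is feasible. Given a prior $\pi$, let player $i$ answer each prescribed move with an action that maximizes $\sum_N\pi_Nu_{i,N}$. This sum is then at least $\mm_i(\pi)$ at each round. Taking upper limits of averages gives $\mm_i(\pi)\le\sum_N\pi_N(v_{i,N}+\varepsilon)$.

Conversely, let $v$ be feasible with $\Delta(v)\le\varepsilon$. By homogeneity and continuity,
\begin{equation}\label{eq:IR}
\mm_i(\pi)\le\sum_N\pi_N(v_{i,N}+\varepsilon)\qquad\text{for all summable }\pi\ge0 .
\end{equation}
By the strong law of large numbers, there are moves $w_1,w_2,\dots$ along which the averages of each $u_{i,N}$ converge to $v_{i,N}$. In its $s$-th \emph{normal} round, the profile prescribes $w_s$. When a normal round is disobeyed for the $n$-th time, the next $n$ rounds \emph{punish} the disobedient player of least index. Then normal rounds resume.

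In a round that punishes $i$, let $R_N$ be the sum of $u_{i,N}-v_{i,N}-\varepsilon$ over the moves played in all earlier rounds that punished $i$. Write $R_N^+=\max(R_N,0)$. The profile prescribes a move that attains $\mm_i(\pi)$ for $\pi_N=2^{-N}R_N^+$. If nobody but $i$ disobeys, then by~\eqref{eq:IR} the increments $g_N$ of the $R_N$ satisfy $\sum_N2^{-N}R_N^+g_N\le0$. Since $((R_N+g_N)^+)^2\le(R_N^++g_N)^2$, the potential $\sum_N2^{-N}(R_N^+)^2$ grows by at most $(2+\varepsilon)^2$.

Start from any history. If everybody obeys, all but finitely many rounds are normal, and the averages converge to $v$. Suppose that only $i$ may disobey, fix $N\ge i$, and sum $u_{i,N}-v_{i,N}-\varepsilon$ over the first $T$ rounds. Only finitely many rounds punish other players. The rounds that punish $i$ contribute at most $O(\sqrt T)$, by the bound on the potential. Only $O(\sqrt T)$ normal rounds are disobeyed, so the normal rounds contribute at most $o(T)$. Hence the upper limit of the averages is at most $v_{i,N}+\varepsilon$.
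\end{proof}

\subsection{Using lassos to solve \textsc{StayTogether}}

By Theorem~\ref{th:folk}, $\inst(\G,\theta)$ is the infimum, over feasible $v$, of
\[
F(v)=\max\Bigl(0,\ \Delta(v),\ \theta-\inf_{i\le N}v_{i,N}\Bigr).
\]
The deficit is not the score of a test, because the punishing move depends on the player and on the prior. We show that patching preserves it nevertheless, and that it can be evaluated on lassos.

Let $d=2$, and let $h$ determine the two items listed in Section~\ref{sec:algo}. Then $\tp(\mu,(i,N))$ determines $u_{i,N}(\mu)$, and also $u_{i,N}(\mu[i\leftarrow c])$ for each $c$.

\begin{lemma}\label{lem:stable}
Let $v$ and $v^\circ$ be the arrays of expected payoffs of a random word $W$ and of its patched word $W^\circ$. Then $F(v^\circ)\le F(v)+4/r$.
\end{lemma}

\begin{proof}
Let $\varepsilon=F(v)$. By~\eqref{eq:loss}, $\inf v^\circ\ge\inf v-4/r$. To bound the deficit, fix a player $i$ and a prior $\pi$. Write $v^\tau$ for the array of $W_\tau$.

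Consider an offset $\tau$ for which $i$ is visible. Let $\gamma_\tau$ be the $\pi$-mass of the hidden positions, and let $\tilde\pi$ be the restriction of $\pi$ to the visible ones. For a stretching $\rho$, let $\rho\tilde\pi$ give weight $\tilde\pi_N$ to $\rho(N)$. We claim that
\[
\mm_i(\tilde\pi)\le\mm_{\rho(i)}(\rho\tilde\pi).
\]
Indeed, given a move $\mu$, keep only the windows in the range of $\rho$. By~\eqref{eq:E}, each factor between two consecutive such windows can be replaced by a word of length $2L$ with the same image. The resulting move $\mu'$ satisfies $\tp(\mu',(i,N))=\tp(\mu,(\rho(i),\rho(N)))$ for all visible $N\ge i$. So $\mu'$ holds player $i$ to the same bound as $\mu$ holds player $\rho(i)$. This proves the claim.

Since $\Delta(v)\le\varepsilon$ and $\tilde\pi$ has mass at most $1$, the claim gives
\[
\mm_i(\tilde\pi)\le\sum_N\tilde\pi_N\,v_{\rho(i),\rho(N)}+\varepsilon .
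\]
Along the stretchings of Lemma~\ref{lem:patch}, this finite sum tends to $\sum_N\tilde\pi_Nv^\tau_{i,N}$. Restoring the hidden mass, we get
\[
\mm_i(\pi)-\sum_N\pi_Nv^\tau_{i,N}\le\varepsilon+2\gamma_\tau .
\]
At most one offset hides $i$, and for it the left side is at most $2$. The hidden masses of all offsets sum to at most $1$. Averaging over $\tau$ gives $\Delta(v^\circ)\le\varepsilon+4/r$.
\end{proof}

To evaluate the deficit, we need to know that priors with a short support are almost the worst ones. This is the content of the next lemma, proved in Appendix~\ref{app:priors}.

\begin{lemma}[Short priors]\label{lem:priors}
Consider a finite directed graph with vertex set $V$ in which every vertex has a successor, a non-empty set $I\subseteq V$, and rational weights $g_c\colon V\to[-2,2]$ for $c\in\Sigma$. For a finitely supported probability distribution $\pi$ on $\NN$, let
\[
\Phi(\pi)=\min_{p_0p_1\cdots}\ \max_{c\in\Sigma}\ \sum_n\pi_n\,g_c(p_n),
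\]
where the minimum is over the infinite paths with $p_0\in I$. From these data, $\sup_\pi\Phi(\pi)$ can be computed to any precision.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:eq}]
Take $r\ge\max(2,16/\delta)$, and let $\LL$ be given by Lemma~\ref{lem:net} for $\ell=2rL$ and $\eta=\delta/4$. The function $F$ is $1$-Lipschitz for the supremum norm. By Lemmas~\ref{lem:stable} and~\ref{lem:net}(1), the minimum of $F$ over the arrays of members of $\LL$ lies between $\inst(\G,\theta)$ and $\inst(\G,\theta)+\delta/2$. It remains to approximate $F(v')$ within $\delta/2$ for each such array $v'$.

By Lemma~\ref{lem:net}(2), $v'_{i,N}$ is effectively ultimately periodic in $i$ and in $N-i$. In particular $\inf v'$ is computable. Moreover, we can build an automaton that reads $\mu[{:}N]$ with position $i$ marked, and whose state determines
\[
g_c=u_{i,N}(\mu[i\leftarrow c])-v'_{i,N}\qquad\text{for all }c\in\Sigma .
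\]
Consider the graph of its unmarked transitions. Let $I_i$ be the set of states reached by the words of length $i$ in which only the last letter is marked. The supremum over the priors of player $i$ in $\Delta(v')$ is the supremum in Lemma~\ref{lem:priors} for $I=I_i$, where $n=N-i$. The sequence $(I_i)$ is effectively ultimately periodic. Hence finitely many applications of the lemma approximate $\Delta(v')$.
\end{proof}

\section{The complexity of common payoffs and of exact answers}

\subsection{Polynomial space for common payoffs}

With a common payoff the phenomenon of Example~\ref{ex:differ} disappears, and finitely many moves suffice to approximate the averages. Together with Section~\ref{sec:reach}, the next proposition completes the proof of Theorem~\ref{th:value}.

\begin{proposition}
For games with a common payoff, \textsc{EarnTogether} can be solved in polynomial space.
\end{proposition}

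\begin{proof}
The thresholds can be enumerated in polynomial space, so it suffices to implement~\eqref{eq:spec}. Take for $\A$ the product of $\U$ and the automaton for $\Stop$. Each state $q$ then has payoffs $u_j(q)$. Let $K=\lceil|Q|/\delta\rceil$. A \emph{load} is a map $x\colon Q\to\NN$ with sum $K$, seen as a placement of $K$ tokens.

We define a graph on pairs $(O,x)$, where $O$ is a live list and $x$ is a load supported on $O$. There is an edge from $(O,x)$ to $(O',x')$ if:
\begin{itemize}
\item $O\to O'$;
\item $x'$ can be obtained from $x$ by moving each token along one transition;
\item either $O'$ contains a non-neutral state, or $\frac1K\sum_qx'(q)u_j(q)\ge\theta-\delta$ for all $j$.
\end{itemize}
Accept if $(q_0)$ is live and there is an infinite path from the pair formed by $(q_0)$ and its unique load. Vertices have polynomial size when loads are written in binary. By Lemma~\ref{lem:live} and Savitch's theorem, the test runs in polynomial space.

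Suppose that $\sigma$ guarantees $\theta$. The reductions $O_N$ of the columns of its runs are live, and $O_N\to O_{N+1}$. Let $W$ be the random word built from $\sigma$ in the proof of Proposition~\ref{prop:moves}(1). Multiplying its law by $K$ gives a flow of value $K$ through the layers $O_0,O_1,\dots$. By integrality of network flows, on any finite number of layers there is an integral flow of value $K$ that rounds the flow through each vertex up or down. K\"onig's lemma gives such a flow on all layers. Rounding changes each expected payoff by at most $|Q|/K\le\delta$. If $O_N$ contains only neutral states, then $\sigma$ never stops size $N$, so the expected payoffs of $W$ at that size are at least $\theta$. We thus obtain an infinite path.

Conversely, along an infinite path the states of $O_N$ belong to $Z_N$, by Lemma~\ref{lem:live}. Following the tokens gives $K$ playable moves. Their uniform mixture pays at least $\theta-\delta$ at each open size. By Proposition~\ref{prop:moves}(2), $\val(\G)\ge\theta-\delta$.
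\end{proof}

\subsection{Undecidability of the exact problems}

The proof of Theorem~\ref{th:undec} is in Appendix~\ref{app:undec}. It uses a random word to store a matching between positions: two matched positions carry the same random bit, and unmatched ones carry independent bits. For events $A$ and $B$, consider the linear constraint
\[
\Pr[B\text{ fails}]\le2\Pr[A\text{ fails}].
\]
It forces $B$ when $A$ is almost sure, and it is void when $A$ requires two independent bits to agree. Such constraints can propagate the matching and simulate a machine with a queue. An error may double at each step of the simulation, which is why the reduction does not contradict Theorems~\ref{th:value} and~\ref{th:eq}.

\section{Conclusion and discussion}

For automata-defined population games, the pure-strategy value can be computed to any precision. Without absorption and with public deviations, the same holds for the instability. With individual payoffs, neither problem can be decided exactly.

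Several questions remain. Our general algorithms enumerate very large sets of lassos, and we do not know the complexity of approximation for individual payoffs. The folk theorem does not cover absorption, where a single deviation may end the game before any punishment. We have not treated independent randomization by the players. Finally, Theorem~\ref{th:lasso} only requires constraints that are linear in the law of the word. It may therefore apply to other parameterized synthesis problems in which agents share a source of randomness.

\appendix

\section{Proof of Lemma~\ref{lem:live}}\label{app:live}

\paragraph{Gluing slices.}
Let $X$ be a finite slice with exit $(o_1,\dots,o_m)$, and let $Y$ be a slice with that entry. A \emph{gluing} of $X$ and $Y$ is a slice whose rows are concatenations of a row of $X$ and a row of $Y$, such that the left parts have the same reduction as the rows of $X$, and the right parts the same reduction as the rows of $Y$. A gluing preserves the reductions of all columns, and hence safety.

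A gluing always exists. Cut each of $X$ and $Y$ into $m$ bands, where band $j$ begins with the first row that has $o_j$ at the interface. For $j=1,\dots,m$, do the following. First output each row of band $j$ of $X$, extended by the first compatible row of $Y$. Then output each row of band $j$ of $Y$, preceded by the first compatible row of $X$. A row used as a complement has either appeared already or is the first row of band $j$. So on both sides the rows first appear in their original order.

\paragraph{Frontiers.}
Following~\cite{BBLM25}, the \emph{frontier} of a finite slice is the reduction of the sequence of pairs of endpoints of its rows. It determines the entry and the exit. Write $f\star g\to f'$ if there is a sequence of triples $(x_t,y_t,z_t)$ of states such that $f$, $g$ and $f'$ are the reductions of $(x_t,y_t)_t$, $(y_t,z_t)_t$ and $(x_t,z_t)_t$. The triples can be taken distinct, so this relation is decidable in polynomial space. Lemma~12 of~\cite{BBLM25} states that if finite slices $X$ and $Y$ have frontiers $f$ and $g$, and $f\star g\to f'$, then some gluing of $X$ and $Y$ has frontier $f'$.

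Let $\mathcal F_1$ be the set of frontiers of safe slices of length one, and $\mathcal F$ the set of frontiers of all finite safe slices. Then $\mathcal F$ is the least set that contains $\mathcal F_1$, and contains $f'$ whenever $f\star g\to f'$ with $f\in\mathcal F$ and $g\in\mathcal F_1$. One inclusion is the cited lemma, and the other follows by cutting off the last step of a slice. Frontiers have polynomial size, so membership in $\mathcal F$ is decidable in polynomial space.

\paragraph{Liveness.}
We claim that $O$ is live if and only if some $f\in\mathcal F$ has entry $O$ and an exit $(o_1,\dots,o_m)$ such that $((o_1,o_1),\dots,(o_m,o_m))\in\mathcal F$. An infinite safe slice has finitely many rows, so two of its columns $1\le n<n'$ are identical. Cutting at $n$ and $n'$ gives the two frontiers. Conversely, the rows of a safe slice with the second frontier are cycles. Repeating each row forever gives an infinite safe slice, which we glue after a safe slice with frontier $f$. This proves the claim, and so liveness is decidable in polynomial space.

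Finally, if an infinite safe slice with entry $(q_0)$ has $q$ in column $N$, then the reductions of its columns give the required lists $O_0,\dots,O_N$. The converse follows by gluing. The set of lists reachable from $(q_0)$ in exactly $N+1$ steps is a computable function of the set reachable in exactly $N$ steps. So $(Z_N)$ is effectively ultimately periodic.\qed

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

A distribution on $C$ points can be rounded to multiples of $1/K$, without enlarging its support, at total variation distance at most $C/K$.

1. Let $K_1=\lceil4d|\Sigma|^\ell/\eta\rceil$. We can list the random lassos of period $\ell$ whose block probabilities are multiples of $1/K_1$. Let $C$ be their number, and let $K_2=\lceil4C/\eta\rceil+1$. Let $\LL$ consist of the mixtures of these lassos whose weights are multiples of $1/K_2$.

In a random lasso, $\tp(\cdot,\bar n)$ depends only on the blocks that have a position of $\bar n$ strictly inside them, because each other block contributes the constant $e$. There are at most $d$ such blocks. So rounding the block law to multiples of $1/K_1$ changes the expectation of a test by at most $2d|\Sigma|^\ell/K_1\le\eta/2$, for every $\bar n$. Do this in every lasso of $W^\circ$. The result is a mixture of at most $C$ lassos. Rounding its weights costs at most $2C/K_2\le\eta/2$. No new stem has been introduced.

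2. The type depends on a finite prefix, whose law is rational and computable. In each lasso of $W'$, a gap larger than $4\ell$ contains two consecutive complete blocks. Deleting one of them preserves the image of the gap, since $ee=e$. It also preserves the law of the word, since the blocks are independent and identically distributed. So the infimum in $\score_\chi(W')$ can be restricted to the finitely many tuples whose gaps are at most $4\ell$.\qed

\section{Proof of Lemma~\ref{lem:priors}}\label{app:priors}

The function $\Phi$ is $2$-Lipschitz for the $\ell_1$ norm, and it is computable on rational distributions. Hence its supremum over the distributions supported on a given finite interval can be approximated by a grid search. Let $r\ge2$. We show that every $\pi$ can be replaced by a distribution supported on an interval $[0,C]$, where $C$ is computable from the graph and $r$, while decreasing $\Phi$ by at most $(4|V|+6)/r$.

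Compute $L\ge1$ such that the relation ``there is a path of length $L$ from $p$ to $p'$'' is equal to its composition with itself. Write it $p\rightsquigarrow p'$. It is transitive. For each $n\ge1$, it holds exactly when there is a path of length $nL$ from $p$ to $p'$. Define windows and patches from $L$ and $r$ as in Section~\ref{sec:lassos}.

\emph{Step 1: emptying the patches.}
For some offset, the hidden positions have mass at most $1/r$. Move this mass to position $0$, at a cost of at most $4/r$. Cut $\NN$ at the midpoints of the patches. This gives an initial segment followed by \emph{cells}. A cell consists of $L$ steps, a window, and $L$ more steps, and all its mass lies in its window.

\emph{Step 2: finitely many shapes.}
Fix a finite set of probability vectors on a window, called \emph{shapes}, such that every probability vector is within $\ell_1$ distance $1/r$ of a shape. In each cell, replace the restriction of $\pi$ by a multiple of a nearest shape with the same mass. Cells of mass zero get any shape. This costs at most $2/r$. We still write $\pi$ for the result.

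\emph{Step 3: merging cells.}
Consider the cells up to the last one with positive mass. Split them greedily into groups of consecutive cells, where each group is a single cell or has mass at most $1/r$. Two consecutive groups together have mass more than $1/r$, so there are at most $2r+1$ groups. Replace each group by one cell for each shape that occurs in it, carrying the total mass of that shape in the group. The resulting distribution $\pi'$ is supported on an interval of computable length.

It remains to prove that $\Phi(\pi)\le\Phi(\pi')+4|V|/r$. Take a path that attains $\Phi(\pi')$. We build a path for $\pi$ with the same initial segment and the same vertices at the boundaries of groups. Consider a group with boundary vertices $p$ and $p'$, so that $p\rightsquigarrow p'$. If it is a single cell, copy the path. Otherwise there are two cases.

Suppose that $p'\rightsquigarrow p$. In the window of each original cell, use the subpath that the given path uses in the window of the merged cell with the same shape. Every such subpath has a first vertex $x$ with $p\rightsquigarrow x$ and a last vertex $y$ with $y\rightsquigarrow p'$. By transitivity, $y\rightsquigarrow x'$ for the first vertex $x'$ of any of these subpaths. So they can be joined to each other, and to $p$ and $p'$, by paths of the required lengths. For every $c$, the group contributes the same amount to the two sums.

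If $p'\not\rightsquigarrow p$, use any path from $p$ to $p'$ of the required length. The group has mass at most $1/r$, so each sum changes by at most $4/r$. By transitivity, $p$ never occurs again as a boundary vertex. Hence this case arises at most $|V|$ times.\qed

\section{Proof of Theorem~\ref{th:undec}}\label{app:undec}

A \emph{queue machine} has finitely many states, an initial state $s_{\mathrm{init}}$, a halting state, and a non-empty initial queue $w_0$. For each non-halting state $s$ and each letter $c$, it has exactly one transition $(s,c)\to(s',w)$, where $w$ is a non-empty word. This transition removes $c$ from the front of the queue, appends $w$ and moves to $s'$. Such machines simulate Turing machines by rotating the tape through the queue, so their halting problem is undecidable.

Let $c_1c_2\cdots$ be the sequence of all letters ever put in the queue. Before step $m$, let $s_m$ be the state and $n_m$ the number of letters put in the queue so far. Step $m$ reads $c_m$. The sequence $(n_m)$ is strictly increasing, and $n_m\ge m$.

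\paragraph{Encoding the machine.}
An action consists of a letter, a state and two bits. We write $(C_n,S_n,X_n,Y_n)$ for the $n$-th action of a move. Consider the following rules $A\Rightarrow B$.
\begin{enumerate}
\item $\mathrm{true}\ \Rightarrow\ \bigl(C_1\cdots C_{|w_0|}=w_0,\ S_1=s_{\mathrm{init}},\ X_1=Y_{|w_0|}\bigr)$.
\item For each transition $(s,c)\to(s',w)$ and all $1\le m\le n$:
\[
\bigl(S_m=s,\ C_m=c,\ X_m=Y_n\bigr)\Rightarrow\bigl(S_{m+1}=s',\ C_{n+1}\cdots C_{n+|w|}=w,\ X_{m+1}=Y_{n+|w|}\bigr).
\]
\item For all $m\ge1$: $\mathrm{true}\ \Rightarrow\ S_m$ is not the halting state.
\end{enumerate}
Give a rule the payoff $\mathbf 1[A\text{ fails}]-\frac12\mathbf 1[B\text{ fails}]$. Attach the three kinds of rules to the pairs $(i,N)=(1,|w_0|)$, $(m,n+|w|)$ and $(m,m)$ respectively. Use one index $j$ for the first kind, one for each transition, and one for the third kind. All other stakes get payoff $0$. A finite automaton computes these payoffs, so we have a game $\G_0$ with $k=1$ and some number $J$ of indices.

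We claim that the machine runs forever if and only if
\begin{equation}\label{eq:model}
\text{some random word gives every stake of $\G_0$ a non-negative expected payoff.}
\end{equation}
Under~\eqref{eq:model}, a rule with an almost sure premise has an almost sure conclusion. By induction along the run, almost surely $S_m=s_m$, $C_1\cdots C_{n_m}=c_1\cdots c_{n_m}$ and $X_m=Y_{n_m}$. By the third rule, the machine never halts.

Conversely, suppose that the run is infinite. Let $C_n=c_n$ and $S_m=s_m$. Let all bits be independent and uniform, except that $Y_{n_m}=X_m$ for all $m$. This is consistent because the $n_m$ are distinct. The first and third rules have true conclusions. For a rule of the second kind with $n\ne n_m$, the premise fails with probability at least $1/2$. For $n=n_m$, either the premise always fails or the conclusion always holds. So~\eqref{eq:model} holds.

\paragraph{A game with individual payoffs.}
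We define a game $\G$ with the same actions. Split the players into consecutive teams of size $J+2$. The first three members of a team are its \emph{auditor}, its \emph{copier} and its \emph{actor}. A copier receives $0$ if she plays the same action as her auditor, and $-1$ otherwise. Suppose that player $N$ is member number $j+2$ of team $n$, with $j\ge1$, and let $w\in\Sigma^n$ be the word of the actors' actions. The auditor of a team $m\le n$ then receives the payoff $u_j(w,m)$ of $\G_0$ if she plays the same action as her copier, and $0$ otherwise. All remaining payoffs are $0$.

Assume~\eqref{eq:model}. Let the actors play that random word, and let everybody else play one fixed action. This gives a feasible array $v\ge0$. A player who is not an auditor never receives more than $0$, so her minmax is at most $0$. For an auditor $i$ and a prior $\pi$, some realization $\mu$ of this random move satisfies $\sum_N\pi_Nu_{i,N}(\mu)\le\sum_N\pi_Nv_{i,N}$. Any change of her action in $\mu$ gives her $0$. So $\mm_i(\pi)\le\sum_N\pi_Nv_{i,N}$. Hence $\Delta(v)\le0$, and $\G$ has an equilibrium by Theorem~\ref{th:folk}.

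Next, assume that $\G$ has an equilibrium. Against any prescribed move, each player has an action that gives her $0$ at all sizes: a copier copies, and an auditor differs. So the equilibrium payoff is non-negative. Its outcome guarantees $0$, and $\val(\G)\ge0$.

Finally, assume that $\val(\G)\ge0$. As there is no absorption, all sizes are open. Apply Proposition~\ref{prop:moves}(1) to the thresholds $-1/n$ and take a weak limit point. This gives a random word with non-negative expected payoffs in $\G$. In this word, each copier agrees with her auditor almost surely. The actors' word therefore satisfies~\eqref{eq:model}.

So the machine runs forever if and only if $\G$ has an equilibrium, if and only if $\val(\G)\ge0$.\qed

\end{document}
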